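# Simple analysis of high-dimensional Hanson-Wright without diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the high-dimensional Hanson-Wright inequality on which Li (2024) bases a unified analysis of the Johnson-Lindenstrauss (JL) lemma. Li's proof, like the simpler scalar proof of Ziemann (2025), passes to a Gaussian quadratic form, diagonalizes it, and estimates a product of $\chi^2$ moment generating functions. We show that all three steps can be dropped. The proof takes the usual exponential bound for a martingale, solves one triangular linear system, and applies Jensen's inequality once to a shifted Gaussian average. It gives Li's theorem at full strength, with the constant $64$ lowered to $16$, and also covers the weighted version used for sparse JL.

**Keywords:** Hanson-Wright, Johnson-Lindenstrauss, sub-Gaussian vectors, method of mixtures

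## 1 Introduction

Random projection reduces the dimension of data while nearly keeping lengths. One asks for a random matrix $\Pi\in\mathbb R^{m\times n}$ such that every fixed $x\in\mathbb R^n$ satisfies

$$
\mathbb P\left(\big|\|\Pi x\|^2-\|x\|^2\big|\le\varepsilon\|x\|^2\right)\ge 1-\delta. \tag{1}
$$

**Lemma 1 (JL lemma; Johnson and Lindenstrauss, 1984).** *Given $\varepsilon,\delta\in(0,1/2)$, property (1) can be achieved with $m=O(\varepsilon^{-2}\log(1/\delta))$ rows.*

Indyk and Motwani (1998) achieve this with independent Gaussian entries, and Achlioptas (2003) with independent signs. Li (2024) treats these constructions together with the spherical one, in which the entries of a column are dependent. The main theorem behind that analysis extends the inequality of Hanson and Wright (1971) to sums $\sum_{i\ne j}a_{ij}\langle X_i,X_j\rangle$, where the $X_i$ are independent sub-Gaussian vectors.

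Rudelson and Vershynin (2013) prove the scalar inequality by decoupling, reduction to Gaussian variables, and diagonalization. Chen and Yang (2021, Proposition 2.5) carry this route to Hilbert spaces with an unspecified constant. Li (2024) follows it in $\mathbb R^m$ with explicit constants.

The simplest earlier proof we know is that of Ziemann (2025). It avoids decoupling by conditioning successively and replacing the variables with Gaussians one at a time. It is written for scalars but carries over to vectors, so we take it as the benchmark. Skórski (2027) refines the replacement to handle the diagonal with sharp constants.

Each of these arguments ends with a Gaussian quadratic form whose moment generating function (MGF) must still be bounded. That takes the spectral theorem, rotation invariance, the $\chi^2$ MGF, and an estimate of its logarithm.

> **Challenge:** Prove the inequality without having to analyze a Gaussian quadratic form through its spectrum.

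| Proof | Decoupling | Reduction to a Gaussian form | Diagonalization, rotation invariance | $\chi^2$ MGF and its estimate | Gaussian shift and Jensen |
|---|:-:|:-:|:-:|:-:|:-:|
| Rudelson and Vershynin (2013) | ✓ | ✓ | ✓ | ✓ | |
| Li (2024) | ✓ | ✓ | ✓ | ✓ | |
| Ziemann (2025) | | ✓ | ✓ | ✓ | |
| **This work** | | | | | ✓ |

*Table 1: Tools used for the off-diagonal sum, besides conditioning and Markov's inequality.*

Our contributions are the following.

- *Proof of Hanson-Wright.* Section 4 proves Theorem 3 directly from the definition of a sub-Gaussian vector. Ziemann's proof is already short, and the saving over it lies in the tools. No eigenvalue, determinant or Taylor estimate occurs. Of the Gaussian distribution we use only its density, mean and covariance.
- *Technical idea.* We insert a free vector into the multiplier of an exponential martingale bound and center the averaging at the fixed point of that multiplier. To our knowledge this step is new. Remark 11 credits the other ingredients.
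- *Applications.* The spherical and binary-coin constructions satisfy (1) once $m\ge16\varepsilon^{-2}\log(2/\delta)$ (Proposition 5). The weighted inequality, which Li proves separately, follows from the same lemma (Theorem 6).

**Notations.** A random vector $X\in\mathbb R^m$ is $K$-sub-Gaussian if $\mathbb E e^{\langle w,X\rangle}\le e^{K^2\|w\|^2/2}$ for all $w\in\mathbb R^m$. This is the definition used by Li (2024). We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix.

## 2 Hanson-Wright and the analysis of Johnson-Lindenstrauss

We first recall the two constructions to which the inequality applies most directly.

**Definition 2 (Binary-coin and spherical constructions).** Let $\Pi=(\mathbf z_1,\dots,\mathbf z_n)$ have independent columns. In the binary-coin construction each column is uniform on $\{\pm1/\sqrt m\}^m$. In the spherical construction each column is uniform on $\mathbb S^{m-1}$.

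**Theorem 3 (High-dimensional Hanson-Wright inequality).** *Suppose $X_1,\dots,X_n\in\mathbb R^m$ are independent and centered, $X_i$ is $K_i$-sub-Gaussian, and $K=\max_iK_i$. Then for every real $n\times n$ matrix $A=(a_{ij})$ and every $t\ge0$,*

$$
\mathbb P\Big(\Big|\sum_{i\ne j}a_{ij}\langle X_i,X_j\rangle\Big|\ge t\Big)\le2\exp\left(-\min\left\{\frac{t^2}{16mK^4\|A\|_F^2},\ \frac{t}{8K^2\|A\|_2}\right\}\right).
$$

If $A=0$ or $K=0$, the sum vanishes almost surely, so we leave these cases aside.

**Remark 4.** Li (2024, Section 2) states this bound with the constants $64$ and $8$, and Theorem 3 implies that statement. The proof given there ends with $8\sqrt2$ in place of $8$. The matrix $A$ need not be symmetric or have zero diagonal. Our proof is in Section 4 and uses no result from the other sections.

Li's reduction from JL to Hanson-Wright now gives the following.

**Proposition 5 (Binary-coin; Spherical).** *Let $\varepsilon,\delta\in(0,1)$. Both constructions of Definition 2 satisfy (1) whenever $m\ge16\varepsilon^{-2}\log(2/\delta)$.*

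**Proof.** We may take $\|x\|=1$. The columns have unit length, so

$$
\|\Pi x\|^2-1=\sum_{i\ne j}x_ix_j\langle\mathbf z_i,\mathbf z_j\rangle .
$$

They are $m^{-1/2}$-sub-Gaussian by Examples 7 and 8. Apply Theorem 3 to $A=xx^\top$, for which $\|A\|_F=\|A\|_2=1$. The failure probability is at most $2\exp(-m\min\{\varepsilon^2/16,\varepsilon/8\})\le\delta$. ∎

### 2.1 Weighted version for sparse JL

Each of the $m$ coordinates may also have its own coefficient matrix. Write $X_{ik}$ for the $k$-th coordinate of $X_i$.

**Theorem 6 (Generalized high-dimensional Hanson-Wright).** *Take $X_1,\dots,X_n$ and $K$ as in Theorem 3. Let $A_1,\dots,A_m$ be real $n\times n$ matrices, not all zero, and put $V=\sum_k\|A_k\|_F^2$ and $W=\max_k\|A_k\|_2$. Then for every $t\ge0$,*

$$
\mathbb P\Big(\Big|\sum_{k=1}^m\sum_{i\ne j}A_k(i,j)X_{ik}X_{jk}\Big|\ge t\Big)\le2\exp\left(-\min\left\{\frac{t^2}{16K^4V},\ \frac{t}{8K^2W}\right\}\right).
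$$

The choice $A_k(i,j)=a_{ij}b_{ik}b_{jk}$ gives the inequality that Li (2024, Section 2.1) uses for sparse JL, again with $16$ in place of $64$. The proof is in Appendix A.

## 3 Two sub-Gaussian distributions

The following standard facts are needed only for Proposition 5.

**Example 7 (Sphere).** Write $G\sim N(0,I_m)$ as $R\mathbf z$, where $\mathbf z$ is uniform on $\mathbb S^{m-1}$ and independent of $R=\|G\|$. Since $\mathbb ER^{2k}\ge(\mathbb ER^2)^k=m^k$, each even moment of $\langle w,\mathbf z\rangle$ is at most the corresponding moment of $\langle w,G\rangle/\sqrt m$. The odd moments of both vanish. Summing the exponential series gives $\mathbb Ee^{\langle w,\mathbf z\rangle}\le e^{\|w\|^2/(2m)}$.

**Example 8 (Scaled cube).** If $\mathbf z$ is uniform on $\{\pm1/\sqrt m\}^m$, then $\mathbb Ee^{\langle w,\mathbf z\rangle}=\prod_k\cosh(w_k/\sqrt m)\le e^{\|w\|^2/(2m)}$.

## 4 Proof of high-dimensional Hanson-Wright in Theorem 3

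We write vectors of $\mathbb R^{mn}$ as $x=(x_1,\dots,x_n)$ with blocks $x_i\in\mathbb R^m$. A matrix $L\in\mathbb R^{mn\times mn}$ is *strictly block lower triangular* if each block $(Lx)_i$ depends only on $x_1,\dots,x_{i-1}$.

**Lemma 9 (MGF of a triangular form).** *Let $X=(X_1,\dots,X_n)$ have independent $1$-sub-Gaussian blocks, let $L$ be strictly block lower triangular, and let $0<\gamma\le1$. If $\langle y,Ly\rangle\le\frac{1-\gamma}2\|y\|^2$ for all $y\in\mathbb R^{mn}$, then*

$$
\mathbb E\,e^{\langle X,LX\rangle}\le\exp\left(\frac{\|L\|_F^2}{2\gamma}\right).
$$

**Proof.** For $x,y\in\mathbb R^{mn}$ define

$$
\Phi(x,y)=\langle x,\theta\rangle-\tfrac12\|\theta\|^2,\qquad\text{where }\theta=Lx+L^\top y .
$$

**Step 1: conditioning.** Fix $y$ and take $x=X$. The block $\theta_i$ is a function of $X_1,\dots,X_{i-1}$. Given these vectors, $\exp(\langle X_i,\theta_i\rangle-\frac12\|\theta_i\|^2)$ therefore has expectation at most $1$. Integrating out $X_n,\dots,X_1$ in turn gives

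$$
\mathbb E\,e^{\Phi(X,y)}\le1 . \tag{2}
$$

**Step 2: fixed point.** Fix $x$. The matrix $I-L^\top$ is triangular with unit diagonal, so some $v$ solves $v=Lx+L^\top v$. Taking the inner product of this equation with $x$ and with $v$ gives

$$
\langle x,v\rangle=\langle x,Lx\rangle+\langle Lx,v\rangle,\qquad\|v\|^2=\langle Lx,v\rangle+\langle v,Lv\rangle .
$$

At $y=v$ we have $\theta=v$. Hence

$$
\Phi(x,v)=\langle x,Lx\rangle+\tfrac12\|v\|^2-\langle v,Lv\rangle\ \ge\ \langle x,Lx\rangle+\tfrac\gamma2\|v\|^2 . \tag{3}
$$

**Step 3: averaging.** Let $g\sim N(0,\gamma^{-1}I_{mn})$ be independent of $X$, and keep $x$ and $v$ fixed. The variable

$$
\Phi(x,v+g)=\Phi(x,v)+\langle x-v,L^\top g\rangle-\tfrac12\|L^\top g\|^2
$$

has mean $\Phi(x,v)-\|L\|_F^2/(2\gamma)$. Translating the variable of integration by $v$, then using Jensen's inequality and (3), we get

$$
\begin{aligned}
\mathbb E_g\,e^{\Phi(x,g)}
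&=\mathbb E_g\exp\left(\Phi(x,v+g)-\gamma\langle v,g\rangle-\tfrac\gamma2\|v\|^2\right)\\
&\ge\exp\left(\Phi(x,v)-\frac{\|L\|_F^2}{2\gamma}-\frac\gamma2\|v\|^2\right)
\ \ge\ \exp\left(\langle x,Lx\rangle-\frac{\|L\|_F^2}{2\gamma}\right).
\end{aligned}
$$

Now put $x=X$ and take expectations. By Tonelli's theorem and (2), the left side has expectation at most $1$. ∎

**Proof of Theorem 3.** By scaling we may assume $K=1$. The case $t=0$ is trivial, so let $t>0$. Write $S(x)=\sum_{i\ne j}a_{ij}\langle x_i,x_j\rangle$, and set

$$
u=\min\left\{\frac{t^2}{16m\|A\|_F^2},\frac t{8\|A\|_2}\right\},\qquad\lambda=\frac{4u}{3t},\qquad(Lx)_i=\lambda\sum_{j<i}(a_{ij}+a_{ji})x_j .
$$

Then $\langle y,Ly\rangle=\lambda S(y)$ for all $y$. The sum $\sum_{i,j}a_{ij}\langle y_i,y_j\rangle$ is at most $\|A\|_2\|y\|^2$, as one sees in each of the $m$ coordinates separately. Removing its diagonal terms adds at most the same amount, because $|a_{ii}|\le\|A\|_2$. The two terms in the definition of $u$ thus give

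$$
\langle y,Ly\rangle\le2\lambda\|A\|_2\|y\|^2\le\tfrac13\|y\|^2,
\qquad
\|L\|_F^2=m\lambda^2\sum_{j<i}(a_{ij}+a_{ji})^2\le2m\lambda^2\|A\|_F^2\le\tfrac{2}{9}u .
$$

Markov's inequality and Lemma 9 with $\gamma=1/3$ yield

$$
\mathbb P(S(X)\ge t)\le e^{-\lambda t}\,\mathbb Ee^{\langle X,LX\rangle}\le e^{-4u/3+u/3}=e^{-u}.
$$

The same bound for $-A$ and a union bound finish the proof. ∎

**Remark 10 (Role of the fixed point).** Passing to the triangular part of a matrix can enlarge its operator norm by a factor of order $\log n$ (Kwapień and Pełczyński, 1970). A martingale argument should therefore avoid $\|L\|_2$. At the fixed point, the only term left to control is $\langle v,Lv\rangle=\lambda S(v)$, which is the original quadratic form.

The shortcut also keeps good constants. Put $M=(L+L^\top)/2$. If $\|M\|_2<1/2$, Lemma 9 gives

$$
\log\mathbb Ee^{\langle X,MX\rangle}\le\frac{\|M\|_F^2}{1-2\|M\|_2}.
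$$

This is the bound that diagonalization gives for Gaussian variables (Laurent and Massart, 2000; see also Skórski, 2027). Ziemann's method can likewise reach the constants of Theorem 3, so our claim concerns the proof rather than the constants.

**Remark 11 (Sources of the ingredients).** Step 1 is the classical argument of Azuma (1967). Ziemann (2025) also starts from the martingale structure of the off-diagonal sum. For Gaussian $y$, our $\theta_i$ is the coefficient of $X_i$ at the moment when his proof replaces that variable.

Averaging a bound such as (2) over a Gaussian parameter is the method of mixtures (see de la Peña, Klass and Lai, 2004). Hsu, Kakade and Zhang (2012) use such an average for positive semidefinite forms.

A translation followed by Jensen's inequality is the Gaussian case of the PAC-Bayesian argument (Catoni and Giulini, 2017; Zhivotovskiy, 2024). Ziemann (2024) applies that argument to self-normalized martingales, and Aden-Ali (2025) to random tensors and moments of Gaussian chaos. Our addition is Step 2, which lets it act directly on an indefinite form in sub-Gaussian vectors.

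## 5 Conclusion

The high-dimensional Hanson-Wright inequality follows from the martingale bound (2), the fixed-point identity in (3), and one use of Jensen's inequality. The operator norm enters through the value of the quadratic form at a single vector, and the Frobenius norm enters as a second moment. Decoupling, comparison with a Gaussian form and diagonalization are all unnecessary.

## Appendix A. Proof of generalized high-dimensional Hanson-Wright in Theorem 6

Assume $K=1$ and $t>0$. Write $S(x)=\sum_k\sum_{i\ne j}A_k(i,j)x_{ik}x_{jk}$, and set

$$
u=\min\left\{\frac{t^2}{16V},\frac t{8W}\right\},\qquad\lambda=\frac{4u}{3t},\qquad(Lx)_{ik}=\lambda\sum_{j<i}\big(A_k(i,j)+A_k(j,i)\big)x_{jk}.
$$

The matrix $L$ is strictly block lower triangular. Applying the two estimates from the proof of Theorem 3 to each coordinate $k$ and summing gives

$$
\langle y,Ly\rangle=\lambda S(y)\le2\lambda W\|y\|^2\le\tfrac13\|y\|^2,\qquad\|L\|_F^2\le2\lambda^2V\le\tfrac29u .
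$$

Markov's inequality and Lemma 9 with $\gamma=1/3$ give $\mathbb P(S(X)\ge t)\le e^{-u}$. Replacing every $A_k$ by $-A_k$ bounds the other tail. ∎
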